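\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lcs}{\ell_{\rm CS}}
\newcommand{\Lc}{L_{\rm clean}}
\newcommand{\Ln}{L_{\rm noisy}}

\title{Denoising Cosine Similarity without Isotropy:\\ Sharp Guarantees for General Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cosine-similarity losses are widely used to learn representations, often from noisy data. Nakagawa et al.\ proved that, under isotropic noise, the cosine risk with noisy targets equals the risk with clean targets up to a scalar weight. Correlated noise and noise of unequal variances fall outside this theorem. We remove the isotropy assumption and determine the cost of doing so. For elliptical noise, with no condition on moments or signal strength, we find the exact worst-case difference between the reweighted noisy risk and the clean risk. It vanishes in the isotropic case and never exceeds $1/(2r-1)$, where $r$ is the effective rank of the noise. For arbitrary zero-mean noise of finite variance and a fixed signal-to-noise ratio, the optimal order is $r^{-1/2}$, and a fourth-moment condition improves it to $r^{-1}$. Finally, we bound the bias of a loss whose weight is estimated from a pair of noisy observations.
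\end{abstract}

\section{INTRODUCTION}
Clean targets are rarely available when an autoencoder is trained on sensor data. For the Mean Squared Error (MSE) this is harmless in expectation: independent zero-mean noise in the target changes the risk by a constant \cite{n2n,n2v,n2s}. The Cosine Similarity (CS) loss behaves differently, because it normalizes the target, and normalization can change the direction of the mean.

Nakagawa et al.\ \cite[Theorem~1]{dcs} showed that the direction is preserved when the noise is isotropic. The noisy CS risk divided by a weight $k$ then equals the clean CS risk, and this identity is the basis of their denoising CS (dCS) loss. They also reported good performance on data that need not have isotropic noise, and named more general noise as future work. We study the following question.
\begin{itemize}
\item If the noise is not isotropic, how far can the reweighted noisy CS risk be from the clean CS risk, uniformly over all networks?
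\end{itemize}

The paper makes three contributions. Firstly, we answer the question exactly for elliptical noise, which includes Gaussian noise with any nonsingular covariance (Section~\ref{sec:ell}). Suppose the scatter matrix has extreme eigenvalues $\lambda_{\max},\lambda_{\min}$ and trace $\tau$. The worst-case error $\delta$ is given by explicit one-dimensional integrals, and
\[
\frac{\lambda_{\max}-\lambda_{\min}}{2\tau+5\lambda_{\max}-\lambda_{\min}}
\le\delta\le
\frac{\lambda_{\max}-\lambda_{\min}}{2\tau-\lambda_{\max}+5\lambda_{\min}} .
\]
The identity of \cite{dcs} is the case $\lambda_{\max}=\lambda_{\min}$. We also show that the exact identity forces isotropy, so an error term cannot be avoided. Secondly, we give a bound of optimal order for every zero-mean noise of finite variance, which is the assumption used for the MSE (Section~\ref{sec:gen}). Thirdly, we treat a loss with an estimated weight (Section~\ref{sec:est}).

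Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} evaluates the bounds in examples, and Section~\ref{sec:con} concludes. Proofs are collected in the appendix.

\section{RELATED WORK}\label{sec:rel}
\subsection{Learning from Noisy Targets}
\paragraph{MSE-based losses}
Noise2Noise \cite{n2n} trains on independent noisy pairs. Noise2Void \cite{n2v} and Noise2Self \cite{n2s} obtain the independence by masking. Tachella and Davies \cite{td} survey these methods and their successors. Tinits and Mann \cite{tm} bound the bias caused by applying a scalar nonlinearity to a noisy target.

\paragraph{CS-based losses}
Sanada et al.\ \cite{sanada} justified the CS loss for iid Gaussian noise. Nakagawa et al.\ \cite{dcs} extended their argument to isotropic noise and masked losses. We know of no later extension to anisotropic noise.

\subsection{Means of Normalized Vectors}
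Up to a sign convention, $s\mapsto\E[(s+\epsilon)/\|s+\epsilon\|]$ is the spatial distribution function of $\epsilon$ \cite{kol}. For Gaussian $\epsilon$, Herrera-Esposito and Burge \cite{hb} give a closed form in the isotropic case and numerically assessed Taylor approximations in general. The zero of this function determines the geometric median, whose distance from the mean is bounded in \cite{ms,sd}. We need instead the direction of the function at every $s\ne0$.

Several of our tools are classical. Writing an inverse power of a quadratic form as a Laplace integral is standard for Gaussian ratios \cite{magnus}. Integrals like those in Eq.\eqref{eq:w} and Eq.\eqref{eq:m} occur for the spatial sign covariance matrix \cite{dtv} and for potentials of ellipsoids in $\R^3$ \cite{chandra}. Our extremal signal direction is the equality case of the Kantorovich inequality. Normalizing by the inner product of two replicates is the idea behind Spearman's correction for attenuation \cite{spearman}.

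\subsection{Relations to Our Results}
We take the masked CS loss and the idea of reweighting it from \cite{dcs}. Our guarantees go beyond that work in three ways.
\begin{enumerate}
\item Theorem~1 of \cite{dcs} requires isotropy. In dimension $D\ge3$ it is a special case of our Theorem~\ref{thm:ell}, whose constant is optimal for every scatter matrix. Our Theorem~\ref{thm:gen} requires no symmetry.
\item Theorem~3 of \cite{dcs} approximates the weight within $O(D^{-1/2})$. Theorem~\ref{thm:gen} gives $O(D^{-1})$ under weaker assumptions.
\item Theorem~2 of \cite{dcs} controls the estimated signal-to-noise ratio in probability, which does not by itself control the expected loss. Theorem~\ref{thm:est} bounds the bias of a modified loss, including the effect of estimating the weight.
\end{enumerate}

\section{MAIN RESULTS}\label{sec:main}
\subsection{Preliminary}
Fix clean data $s\in\R^D$ and a mask $b\in\{0,1\}^D$ with $n=\|b\|_1\ge2$. Expectations and assumptions are conditional on $(s,b)$, so the noise law may depend on the signal. For $y\in\R^D$, let $y_b\in\R^n$ consist of the coordinates selected by $b$. We assume $s_b\ne0$ and put $t=\|s_b\|$ and $e=s_b/t$, where $\|\cdot\|$ is the Euclidean norm. Let $U(y)=y/\|y\|$, $U(0)=0$, and $\lcs(y,y')=-\langle U(y),U(y')\rangle$. Variance and standard deviation are written $\V$ and $\sd$.

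The following assumption is in force throughout.
\begin{enumerate}
\item[(A1)] The target is $x=s+\epsilon$, and the network input $\tilde x$ is independent of $\epsilon_b$.
\end{enumerate}
For a measurable $h:\R^D\to\R^D$, write $\hat s=h(\tilde x)$ and
\[
\Lc(h)=\E[\lcs(s_b,\hat s_b)],\qquad \Ln(h)=\E[\lcs(x_b,\hat s_b)].
\]

\begin{dfn}[Denoising gap]
For $k>0$, let
\[
G(k)=\sup_h\left|\frac{\Ln(h)}{k}-\Lc(h)\right|,\qquad G_*=\inf_{k>0}G(k).
\]
\end{dfn}

In this notation, \cite[Theorem~1]{dcs} says that isotropic noise has $G(k)=0$ for $k=\langle m,e\rangle$, where
\[
m=\E[U(x_b)].
\]
We replace isotropy by either of two assumptions.
\begin{enumerate}
\item[(A2)] (Elliptical noise.) $D\ge3$ and $\epsilon=\Sigma_0^{1/2}z$, where $\Sigma_0$ is positive definite and the density of $z$ depends only on $\|z\|$. We write $\Sigma$ for the principal submatrix of $\Sigma_0$ selected by $b$, and $f$ for the density of $z_1$.
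\item[(A3)] (Finite variance.) $\epsilon_b$ has mean zero and finite covariance matrix $\Sigma\ne0$.
\end{enumerate}
In both cases $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, orthonormal eigenvectors $u_1,\dots,u_n$, trace $\tau$, and effective rank $r=\tau/\lambda_1$.

\subsection{Theory for Elliptical Noise}\label{sec:ell}
Define
\begin{equation}\label{eq:w}
w_i(v)=\frac{v^{-1/2}}{1+v\lambda_i}\prod_{j=1}^n(1+v\lambda_j)^{-1/2},\qquad
I_i=\int_0^\infty w_i(v)\,dv,\qquad
\delta(\Sigma)=\frac{I_n-I_1}{I_n+I_1}.
\end{equation}

\begin{thm}\label{thm:ell}
Assume (A1) and (A2), and let $Q(v)=v\,s_b^\top(\Id+v\Sigma)^{-1}s_b$.
\begin{enumerate}
\item[(i)] The mean of the normalized target is
\begin{equation}\label{eq:m}
m=\sum_{i=1}^n a_i\langle s_b,u_i\rangle u_i,\qquad
a_i=\int_0^\infty w_i(v)f\big(\sqrt{Q(v)}\big)\,dv\in(0,\infty).
\end{equation}
\item[(ii)] With $k=t(a_1+a_n)/2$, every $h$ satisfies
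\[
\left|\frac{\Ln(h)}{k}-\Lc(h)\right|\le\delta(\Sigma).
\]
\item[(iii)] The constant is optimal. For each fixed noise law with bounded $f$, we have $\sup_{s_b\neq0}G_*=\delta(\Sigma)$.
\item[(iv)] The constant satisfies
\[
\frac{\lambda_1-\lambda_n}{2\tau+5\lambda_1-\lambda_n}\le\delta(\Sigma)\le
\frac{\lambda_1-\lambda_n}{2\tau-\lambda_1+5\lambda_n}\le\frac1{2r-1}.
\]
\end{enumerate}
\end{thm}

See Appendix~\ref{app:ell} for the proof. The bound depends neither on the radial law nor on the size of the signal. It therefore holds for very weak signals, where $k$ is close to zero, and for multivariate Cauchy noise.

For $\Sigma_0=\Id$ we have $\delta(\Sigma)=0$ and recover the identity of \cite{dcs}. The substitution $y^2=v/(1+v)$ then expresses its weight, for every isotropic law, as
\[
k=2t\int_0^1(1-y^2)^{(n-1)/2}f(ty)\,dy .
\]

The supremum in (iii) is approached as $t\to0$. Part (i) of the next proposition shows that, for Gaussian noise, the gap keeps the same order as long as $t^2=O(\tau)$. Part (ii) is a converse to the theorem of \cite{dcs}.

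\begin{prop}\label{prop:low}
Assume (A1), and let the law of $\epsilon_b$ be fixed.
\begin{enumerate}
\item[(i)] If $\epsilon_b\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, then for every $t>0$,
\[
\sup_{\|s_b\|=t}G_*\ge\frac{\lambda_1-\lambda_n}{2(\tau+t^2)+5\lambda_1-\lambda_n}.
\]
\item[(ii)] If $\epsilon_b$ has a density and $G_*=0$ for every $s_b\ne0$, then $\epsilon_b$ is isotropic.
\end{enumerate}
\end{prop}
We prove this in Appendix~\ref{app:low}.

\begin{rmk}
The effect on the minimizer can be quadratically small. Let $(s,b)$ be random and satisfy the assumptions of Theorem~\ref{thm:ell} almost surely. Let $\mathcal H$ be a class of networks with $\hat s_b\ne0$ almost surely, and put $\mathcal R(h)=1+\E_{s,b}\Lc(h)$. If $\hat h$ minimizes $1+\E_{s,b}[\Ln(h)/\|m\|]$ over $\mathcal H$, then
\[
\sqrt{\mathcal R(\hat h)}\le\inf_{h\in\mathcal H}\sqrt{\mathcal R(h)}+2\sqrt{\E_{s,b}\,\delta(\Sigma)^2}.
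\]
Indeed, the two objectives are the overall means of $\frac12\|U(\hat s_b)-e\|^2$ and $\frac12\|U(\hat s_b)-U(m)\|^2$. By Lemma~\ref{lem:gap} in the appendix, $\frac12\|U(m)-e\|^2\le\sin^2\angle(m,e)\le\delta(\Sigma)^2$. Two applications of the triangle inequality in $L^2$ give the claim.
\end{rmk}

\subsection{Theory for Noise of Finite Variance}\label{sec:gen}
Under (A3), define
\[
c=\frac{t}{\sqrt\tau},\qquad \gamma=\frac{c}{\sqrt{1+c^2}},\qquad q=\frac{\lambda_1}{t^2}=\frac1{c^2r}.
\]
When $\Sigma=\sigma^2\Id$, $c$ is the signal-to-noise ratio of \cite{dcs} and $r=n$.

\begin{thm}\label{thm:gen}
Assume (A1) and (A3), and let $\eta=\sqrt{q(1-\gamma)/\gamma}$.
\begin{enumerate}
\item[(i)] $G_*\le5\eta$.
\item[(ii)] For every $c>0$ there are signals with $t=c\sqrt n$ and noise laws with $\Sigma=\Id$, indexed by $n$, such that $\lim_{n\to\infty}G_*/\eta\ge1/5$.
\item[(iii)] If $\V[\|\epsilon_b\|^2]\le M\lambda_1\tau$, then the explicit weight $\gamma$ satisfies
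\[
\|m-\gamma e\|\le\frac{2(M+4)}{(1+c^2)\,r},\qquad
G(\gamma)\le\frac{2(M+4)}{c\sqrt{1+c^2}\;r}.
\]
\end{enumerate}
\end{thm}

Appendix~\ref{app:gen} contains the proof. By (ii), the bound in (i) has the right dependence on both $r$ and $c$ for large $r$. In particular, uncorrelated coordinates of equal variance do not suffice for the order $1/r$. By Proposition~\ref{prop:low}(i), the order $1/r$ in (iii) cannot be improved for fixed $c$.

\begin{rmk}\label{rmk:M}
Suppose $\epsilon_b=B\xi$, where the $\xi_j$ are independent with mean zero, variance one and $\E\xi_j^4\le\mu$. With $A=B^\top B$,
\[
\V[\|\epsilon_b\|^2]=\sum_jA_{jj}^2(\E\xi_j^4-1)+2\sum_{i\ne j}A_{ij}^2\le\max\{\mu-1,2\}\operatorname{tr}(\Sigma^2).
\]
Hence (iii) applies with $M=\max\{\mu-1,2\}$. The assumptions of \cite[Theorem~3]{dcs} give $\Sigma=\sigma^2\Id$ and $\V[\|\epsilon\|^2]\le4\bar\sigma^4D$ with $n=D$. There we may take $M=4\bar\sigma^4/\sigma^4$, and the weight of \cite{dcs} equals $\gamma+O(D^{-1})$.
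\end{rmk}

\subsection{Estimation of the Weight}\label{sec:est}
The weights above depend on the clean signal. As in \cite{dcs}, we estimate the weight from a pair of observations.
\begin{enumerate}
\item[(A4)] $\tilde x_b=s_b+\tilde\epsilon_b$, where $\tilde\epsilon_b$ has mean zero and covariance $\Sigma$.
\end{enumerate}
If $\langle x_b,\tilde x_b\rangle>0$, define
\[
\hat k=\frac{\sqrt{\langle x_b,\tilde x_b\rangle}}{\|x_b\|},\qquad
\hat\ell=\operatorname{clip}_{[-2,2]}\left(\frac{\lcs(x_b,\hat s_b)}{\hat k}\right),
\]
where $\operatorname{clip}$ is projection onto the interval. Otherwise put $\hat\ell=0$. When $\|x_b\|=\|\tilde x_b\|$, $\hat k$ agrees with the large-dimension estimator in \cite{dcs}.

\begin{thm}\label{thm:est}
Assume (A1), (A3) and (A4). For every $h$,
\[
\big|\E[\hat\ell]-\Lc(h)\big|\le\frac{\sqrt q}{2}\,\sd\big[\lcs(s_b,\hat s_b)\big]+\frac{66\,q}{\gamma^2}.
\]
If $\hat s_b$ is independent of $\tilde x_b$, the first term can be omitted.
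\end{thm}

The proof is in Appendix~\ref{app:est}. For fixed $c$, the bias is $O(r^{-1/2})$ for every network, with no knowledge of the noise law. It is $O(r^{-1})$ if, for example, the coordinates of $\tilde x$ are independent and $h$ does not read those selected by $b$.

\section{NUMERICAL EXAMPLES}\label{sec:ex}
We evaluate the bounds, using in the first two examples the typical mask sizes in the experiments of \cite{dcs}. No network is trained here.

\paragraph{Vision Domain}
A $10\%$ mask on a $28\times28$ image selects about $n=78$ pixels. Consider independent Gaussian noise whose variances depend arbitrarily on the image but differ by a factor of at most $4$. Theorem~\ref{thm:ell} gives $G_*\le3/163<0.019$ at every noise level.

\paragraph{Speech Domain}
A $30\%$ mask on a recording of length $220500$ selects about $n=66150$ samples. For stationary Gaussian AR(1) noise with coefficient $0.9$, the eigenvalues of the correlation matrix are at most $(1+0.9)/(1-0.9)=19$. For independent noisy pairs, Theorem~\ref{thm:ell} gives $G_*\le19/(2n-19)<1.5\times10^{-4}$.

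\paragraph{Photon Counts}
Let the $x_j$ be independent Poisson variables with means $s_j\ge1$. Their standardized fourth moments are $3+1/s_j\le4$. By Remark~\ref{rmk:M}, $G(\gamma)\le14/(c\sqrt{1+c^2}\,r)$.

\section{CONCLUSION AND FUTURE WORK}\label{sec:con}
Isotropy is necessary for the exact denoising identity of the CS loss, but a large effective rank makes the identity nearly true. We found the optimal error for elliptical noise and its optimal order for noise of finite variance. Like \cite[Theorem~1]{dcs}, our results compare risks on the coordinates selected by the mask and require the independence in (A1). It remains to treat masking of a single observation under correlated noise, and to decide whether Theorem~\ref{thm:est} is optimal among all losses computable from a pair.

\appendix
\section{PROOFS}
\subsection{Proof of Theorem~\ref{thm:ell}}\label{app:ell}
We begin with two lemmas. The first uses only (A1).

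\begin{lem}\label{lem:gap}
$G(k)=\|m/k-e\|$. Hence $G_*=\sin\angle(m,e)$ if $\langle m,e\rangle>0$, and $G_*=1$ otherwise.
\end{lem}
\begin{proof}
By independence, $\Ln(h)/k-\Lc(h)=-\langle m/k-e,\E U(\hat s_b)\rangle$. The vector $\E U(\hat s_b)$ lies in the unit ball, and constant maps $h$ produce every unit vector. This proves the first claim. It follows that $G_*$ is the distance from $e$ to the ray spanned by $m$.
\end{proof}

In this subsection and the next, we use coordinates in the basis $u_1,\dots,u_n$ and write $s_i=\langle s_b,u_i\rangle$ and $m_i=\langle m,u_i\rangle$. Then
\[
Q(v)=\sum_j\frac{vs_j^2}{1+v\lambda_j},\qquad Q'(v)=\sum_j\frac{s_j^2}{(1+v\lambda_j)^2}.
\]

\begin{lem}\label{lem:ibp}
Let $\Sigma$ be positive definite and $A_i=\int_0^\infty w_ie^{-Q/2}dv$, where now $s_b=0$ is allowed. Then
\[
\frac{\lambda_1-\lambda_n}{2(\tau+t^2)+5\lambda_1-\lambda_n}\le\frac{A_n-A_1}{A_n+A_1}\le\frac{\lambda_1-\lambda_n}{2\tau-\lambda_1+5\lambda_n}.
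\]
\end{lem}
\begin{proof}
Put
\[
p(v)=\frac{w_1(v)e^{-Q(v)/2}}{1+v\lambda_n}=\frac{w_n(v)e^{-Q(v)/2}}{1+v\lambda_1},\qquad
J_0=\int_0^\infty p\,dv,\qquad J_1=\int_0^\infty vp\,dv .
\]
Both integrals are finite and positive. We have $A_1=J_0+\lambda_nJ_1$ and $A_n=J_0+\lambda_1J_1$, so
\begin{equation}\label{eq:ratio}
\frac{A_n-A_1}{A_n+A_1}=\frac{\lambda_1-\lambda_n}{2J_0/J_1+\lambda_1+\lambda_n}.
\end{equation}
The function $vw_ie^{-Q/2}$ vanishes at $0$ and at $\infty$. Its derivative is $\frac12(1-vS_i)w_ie^{-Q/2}$, where
\[
S_i(v)=\sum_j\frac{\lambda_j}{1+v\lambda_j}+\frac{2\lambda_i}{1+v\lambda_i}+Q'(v).
\]
Therefore $A_i=\int_0^\infty vS_iw_ie^{-Q/2}dv$. Termwise comparison gives
\[
(1+v\lambda_1)S_n(v)\ge\tau+2\lambda_n,\qquad (1+v\lambda_n)S_1(v)\le\tau+2\lambda_1+t^2.
\]
Thus $A_n\ge(\tau+2\lambda_n)J_1$ and $A_1\le(\tau+2\lambda_1+t^2)J_1$, that is,
\[
\tau+2\lambda_n-\lambda_1\le J_0/J_1\le\tau+t^2+2\lambda_1-\lambda_n .
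\]
Substituting in Eq.\eqref{eq:ratio} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ell}]
(i) First let $z\sim\mathcal N(0,\sigma^2\Id)$. For $y\neq0$,
\[
\frac1{\|y\|}=\frac1{\sqrt{2\pi}\,\sigma}\int_0^\infty v^{-1/2}e^{-v\|y\|^2/(2\sigma^2)}dv .
\]
The coordinates $X_j$ of $x_b$ are independent with laws $\mathcal N(s_j,\sigma^2\lambda_j)$. Completing the square gives
\begin{align*}
\E\big[e^{-vX_j^2/(2\sigma^2)}\big]&=(1+v\lambda_j)^{-1/2}\exp\Big(-\frac{vs_j^2}{2\sigma^2(1+v\lambda_j)}\Big),\\
\E\big[X_je^{-vX_j^2/(2\sigma^2)}\big]&=\frac{s_j}{1+v\lambda_j}\,\E\big[e^{-vX_j^2/(2\sigma^2)}\big].
\end{align*}
Since $|X_i|/\|x_b\|\le1$, Fubini's theorem applies and yields
\begin{equation}\label{eq:gauss}
m_i=s_i\int_0^\infty w_i(v)\,\frac{e^{-Q(v)/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}\,dv .
\end{equation}
This is Eq.\eqref{eq:m} for Gaussian $z$ of any scale.

In general, write $z=R\omega$, where $\omega$ is uniform on the unit sphere of $\R^D$ and the independent radius $R$ has a density. For $\varrho>0$, the variable $\varrho\omega_1$ has density
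\[
f_\varrho(y)=\frac{C_D}{\varrho}\Big(1-\frac{y^2}{\varrho^2}\Big)^{(D-3)/2}\mathbf 1\{|y|<\varrho\}.
\]
We take $f(y)=\E f_R(y)$. The choice of version does not affect Eq.\eqref{eq:m}, because $Q$ is smooth and $Q'>0$. Since $D\ge3$, we have $f_\varrho\le C_D/\varrho$, and $f$ is non-increasing on $(0,\infty)$. Define
\[
\Delta_i(\varrho)=\E\big\langle U\big(s_b+\varrho(\Sigma_0^{1/2}\omega)_b\big),u_i\big\rangle-s_i\int_0^\infty w_i(v)f_\varrho\big(\sqrt{Q(v)}\big)dv .
\]
Then $|\Delta_i(\varrho)|\le1+C_D|s_i|I_i/\varrho$, and Eq.\eqref{eq:gauss} states that
\[
\int_0^\infty\Delta_i(\varrho)\,\varrho^{D-1}e^{-\varrho^2/(2\sigma^2)}d\varrho=0\qquad\text{for all }\sigma>0 .
\]
By uniqueness of the Laplace transform in the variable $\varrho^2$, $\Delta_i=0$ almost everywhere. Averaging over $R$ and using Tonelli's theorem, we get $m_i=s_ia_i$ whenever $s_i\ne0$, and $m_i=0$ otherwise. Some $s_i$ is nonzero, so that $a_i$ is finite. As $w_j\le(\lambda_1/\lambda_n)w_i$, all the $a_j$ are finite. They are positive because $f>0$ near $0$ and $Q(0)=0$.

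(ii) Clearly $a_1\le\dots\le a_n$. Let $\nu$ be the probability measure with density $w_1/I_1$. The function $\psi=w_n/w_1=(1+v\lambda_1)/(1+v\lambda_n)$ is bounded and non-decreasing. The function $g=f(\sqrt Q)$ is $\nu$-integrable and non-increasing. Chebyshev's association inequality gives $\E_\nu[\psi g]\le\E_\nu[\psi]\,\E_\nu[g]$, which means
\[
\frac{a_n}{a_1}\le\frac{I_n}{I_1}.
\]
The $i$-th coordinate of $m/k-e$ is $\big(\frac{2a_i}{a_1+a_n}-1\big)s_i/t$. By Lemma~\ref{lem:gap},
\[
G(k)\le\frac{a_n-a_1}{a_n+a_1}\le\delta(\Sigma).
\]

(iii) For $0<\alpha_1\le\alpha_n$, the vectors $(\sqrt{\alpha_n},\sqrt{\alpha_1})$ and $(\alpha_1\sqrt{\alpha_n},\alpha_n\sqrt{\alpha_1})$ form an angle $\theta$ with
\begin{equation}\label{eq:kant}
\cos\theta=\frac{2\sqrt{\alpha_1\alpha_n}}{\alpha_1+\alpha_n},\qquad \sin\theta=\frac{\alpha_n-\alpha_1}{\alpha_n+\alpha_1}.
\end{equation}
Take $e$ proportional to $\sqrt{I_n}\,u_1+\sqrt{I_1}\,u_n$ and let $t\downarrow0$. By monotone convergence $a_i\to f(0+)I_i$, where $0<f(0+)<\infty$. Lemma~\ref{lem:gap} and Eq.\eqref{eq:kant} give $G_*\to\delta(\Sigma)$. Together with (ii), this proves (iii).

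(iv) Apply Lemma~\ref{lem:ibp} with $s_b=0$, so that $A_i=I_i$. The last inequality follows from $\lambda_n\ge0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}\label{app:low}
\begin{proof}
(i) Let $s_b=t(\cos\varphi\,u_1+\sin\varphi\,u_n)$. By Eq.\eqref{eq:gauss}, $m_i=s_iA_i/\sqrt{2\pi}$, and $A_i$ is continuous in $\varphi$. The function $A_n\sin^2\varphi-A_1\cos^2\varphi$ changes sign on $[0,\pi/2]$, so it has a zero. At that zero, Eq.\eqref{eq:kant} gives $G_*=(A_n-A_1)/(A_n+A_1)$. Now apply Lemma~\ref{lem:ibp}.

(ii) We use a theorem of Koltchinskii \cite{kol}: if random vectors $X,Y$ in $\R^n$ satisfy $\E U(y-X)=\E U(y-Y)$ for all $y\in\R^n$, then they have the same law.

Since $\epsilon_b$ has no atoms, $F(y)=\E[\|y+\epsilon_b\|-\|\epsilon_b\|]$ is continuously differentiable, with $\nabla F(y)=\E U(y+\epsilon_b)$. By Lemma~\ref{lem:gap}, $\nabla F(y)$ is parallel to $y$ for all $y\neq0$. Spheres are connected for $n\ge2$, so $F$ is radial. For any orthogonal matrix $O$ it follows that
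\[
\E U(y+O^\top\epsilon_b)=O^\top\nabla F(Oy)=\nabla F(y)=\E U(y+\epsilon_b)\qquad\text{for all }y .
\]
Hence $O^\top\epsilon_b$ and $\epsilon_b$ have the same law.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
For a square-integrable real random variable $W$, the Cauchy--Schwarz inequality in each direction gives
\begin{equation}\label{eq:cs}
\|\E[W\epsilon_b]\|\le\sqrt{\lambda_1}\,\sd[W].
\end{equation}

\begin{proof}[Proof of (i)]
Let $\phi(y)=2-y$ on $[0,1]$ and $\phi(y)=1/y$ on $[1,\infty)$. This function is convex, decreasing and $1$-Lipschitz, with values in $(0,2]$. Put $Y=\|x_b\|/t$, $W=\phi(Y)$ and $k=\E W$. Since $y\phi(y)+(1-y)_+^2=1$,
\[
U(x_b)=W\,\frac{x_b}{t}+(1-Y)_+^2\,U(x_b).
\]
From $\|x_b\|\ge t+\langle\epsilon_b,e\rangle$ we get $\E(1-Y)_+^2\le q$. Taking expectations and using Eq.\eqref{eq:cs},
\[
\|m-ke\|\le\sqrt q\,\sd[W]+q .
\]
We have $\E Y^2=\gamma^{-2}$ and $1\le\E Y\le\gamma^{-1}$. Jensen's inequality gives $k\ge\phi(\gamma^{-1})=\gamma$. Also $\V[W]\le\E W^2\le2k$, and $\V[W]\le\V[Y]\le\gamma^{-2}-1$. Therefore
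\[
\frac{\V[W]}{k^2}\le\min\Big\{\frac2\gamma,\frac{1-\gamma^2}{\gamma^4}\Big\}\le\frac{6(1-\gamma)}{\gamma},
\]
where we use the first term for $\gamma\le2/3$ and the second for $\gamma\ge2/3$. Thus $G(k)\le\sqrt6\,\eta+q/\gamma$.

Since $G_*\le1$, we may assume $\eta\le1/5$. If $\gamma\le2/3$, then $q/\gamma\le3\eta^2\le\eta$. If $\gamma\ge2/3$, then $q\le\tau/t^2=\gamma^{-2}-1$ gives $(q/\gamma)^2\le q(1-\gamma^2)/\gamma^4\le6\eta^2$. In both cases $G_*\le2\sqrt6\,\eta\le5\eta$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $D=n$, the full mask, and $s=(c\sqrt n,0,\dots,0)$. Let $\xi_j$ be uniform signs and let $B$ be a Bernoulli variable with mean $\gamma$, all independent. Define
\[
\epsilon_1=\xi_1,\qquad \epsilon_2=\frac{B-\gamma}{\sqrt{\gamma(1-\gamma)}},\qquad
\epsilon_j=\frac{(1-B)\xi_j}{\sqrt{1-\gamma}}\quad(j\ge3).
\]
This noise has mean zero and covariance $\Id$, so $\sqrt q=1/t$. As $n\to\infty$, $t/\|x\|$ converges uniformly to $1$ on $\{B=1\}$. On $\{B=0\}$ it converges uniformly to
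\[
\kappa=\Big(1+\frac1{c^2(1-\gamma)}\Big)^{-1/2}=\frac{\gamma}{\sqrt{1+\gamma+\gamma^2}}\le\min\{\gamma,3^{-1/2}\}.
\]
In standard coordinates, $m_1\to\gamma+(1-\gamma)\kappa\le2\gamma$ and $tm_2\to(1-\kappa)\sqrt{\gamma(1-\gamma)}$. By symmetry, $m_j=0$ for $j\ge3$. Lemma~\ref{lem:gap} now gives
\[
\lim_{n\to\infty}\frac{G_*}{\eta}=\frac{(1-\kappa)\gamma}{\gamma+(1-\gamma)\kappa}\ge\frac{1-3^{-1/2}}2>\frac15 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
Put $T^2=t^2+\tau$, $Y=\|x_b\|/T$ and $\vartheta^2=\E(1-Y)^2$. Then $\gamma=t/T$ and $\E Y^2=1$, so $\E(2-Y)=1+\vartheta^2/2$. Taking expectations in the identity
\[
U(x_b)=(2-Y)\frac{x_b}{T}+(1-Y)^2U(x_b)
\]
and using Eq.\eqref{eq:cs}, we obtain
\[
\|m-\gamma e\|\le\frac{\gamma\vartheta^2}{2}+\frac{\sqrt{\lambda_1}\,\vartheta}{T}+\vartheta^2 .
\]
Because $|1-Y|\le|1-Y^2|$,
\[
\vartheta\le\frac{\sd[\|x_b\|^2]}{T^2}\le\frac{2t\sqrt{\lambda_1}+\sqrt{M\lambda_1\tau}}{T^2}\le\frac{\sqrt{(M+4)\lambda_1}}{T}.
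\]
As $\sqrt{M+4}\le(M+4)/2$, it follows that $\|m-\gamma e\|\le2(M+4)\lambda_1/T^2$. Finally, $T^2/\lambda_1=(1+c^2)r$ and $G(\gamma)=\|m-\gamma e\|/\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}
\begin{proof}
Put $u=U(\hat s_b)$ and
\[
a=\langle e,u\rangle,\qquad \alpha=\frac{\langle\epsilon_b,u\rangle}{t},\qquad
\beta=\frac{\langle\epsilon_b,\tilde x_b\rangle+\langle s_b,\tilde\epsilon_b\rangle}{t^2},\qquad \zeta=\sqrt{\alpha^2+\beta^2}.
\]
Then $a=-\lcs(s_b,\hat s_b)$ and $\langle x_b,\tilde x_b\rangle=t^2(1+\beta)$. For $\beta>-1$, $-\hat\ell$ is the clipped value of $(a+\alpha)/\sqrt{1+\beta}$. We claim that
\begin{equation}\label{eq:taylor}
\big|-\hat\ell-a-\alpha+a\beta/2\big|\le22\,\zeta^2 .
\end{equation}
If $\zeta\le2/5$, no clipping occurs, since $1.4/\sqrt{0.6}<2$. Taylor's theorem gives $|(1+\beta)^{-1/2}-1+\beta/2|\le2\beta^2$ and $|(1+\beta)^{-1/2}-1|\le2|\beta|$. The left side of Eq.\eqref{eq:taylor} is then at most $2\beta^2+2|\alpha\beta|\le3\zeta^2$. If $\zeta>2/5$, it is at most $3+\frac{\sqrt5}{2}\zeta\le22\zeta^2$. This proves the claim.

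The vector $\epsilon_b$ is centered and independent of $(u,\tilde x_b)$. Hence $\E\alpha=0$, $\E\alpha^2\le q$, and
\[
\E\beta^2=\frac{\E[\tilde x_b^\top\Sigma\tilde x_b]+s_b^\top\Sigma s_b}{t^4}\le\frac q{\gamma^2}+q,\qquad
\E[a\beta]=\frac{\operatorname{Cov}(a,\langle e,\tilde\epsilon_b\rangle)}{t}.
\]
Thus $\E\zeta^2\le3q/\gamma^2$ and $|\E[a\beta]|\le\sqrt q\,\sd[a]$. Moreover, $\E[a\beta]=0$ if $\hat s_b$ is independent of $\tilde x_b$. Taking expectations in Eq.\eqref{eq:taylor} proves the theorem.
\end{proof}

\end{document}
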